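# Subpolynomial Worst-Case Learning Rates in Inventory Competition with Unordered Demand Observations

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zeinalzadeh, Alptekinoğlu and Arslan proved that two competing firms converge to equilibrium when each orders up to a sample quantile of its own total demands. We determine the worst-case speed of this convergence. Suppose that demands satisfy fixed moment and nondegeneracy bounds, and that each firm's equilibrium total demand has density at least a small fixed constant near its critical quantile. No upper bound on the density is imposed. A firm without a competitor then learns at rate $t^{-1/2}$. We show that for any substitution fractions $\alpha_1,\alpha_2\in(0,1)$, however small, the worst-case expected distance to equilibrium in period $t$ is of exact order**
$$\exp\Big(-\sqrt{\log\tfrac1{\alpha_1\alpha_2}\cdot\log t}\,\Big),$$
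**which decays more slowly than every power of $t$. One explicit distribution attains this order with probability one. Up to a factor $1+o(1)$ in the exponent, the worst-case lower bound extends to all rules that ignore the order of their observations and whose sample complexity on iid demand is polynomial in the accuracy and logarithmic in the confidence. A rule that discards old observations, tuned to a bound on $\alpha_1\alpha_2$, recovers the rate $t^{-1/2}$.**

## I. INTRODUCTION

Competition between newsvendors whose customers substitute after a stockout has a well-developed equilibrium theory [1]–[4]. Zeinalzadeh, Alptekinoğlu and Arslan [5] showed that the equilibrium can be learned by firms that do not know they are competing. Each firm treats its total demands as an iid sample and orders up to their sample quantile. The decisions converge with probability one, but [5] gives no rate.

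For a single firm, the rate of this rule is well understood [6]–[8]. A standard condition, called local minimal separation, bounds the demand density from below near the optimal inventory level. Under it the error is of order $t^{-1/2}$, and the regret over $T$ periods is $O(\log T)$ [7], [8].

In this paper we ask how much of that guarantee survives competition. We show that no polynomial rate does. Under the same separation condition, together with moment and nondegeneracy bounds, the best possible uniform bound for the rule of [5] is a constant multiple of
$$R(t):=\exp\Big(-\sqrt{\log\tfrac1{\alpha_1\alpha_2}\cdot\log t}\,\Big).$$
A better estimator does not help. A firm that believes its demands are iid has no reason to use their order. Every pair of rules that ignore the order and satisfy a standard sample complexity guarantee (Definition 1) has worst-case expected error at least $R(t)^{1+o(1)}$.

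The closest earlier results concern averaging under linear feedback. There, convergence slows to a smaller power of $t$ once the feedback coefficient exceeds $1/2$, while weaker feedback leaves the rate $t^{-1/2}$ intact [9], [10]. In our setting, arbitrarily weak two-way feedback rules out every power.

The rule of [5] is also a noisy form of fictitious play. Fictitious play and its regularized versions can take exponential time in potential games [11], [12], and fictitious play can have arbitrarily slow polynomial rates in zero-sum games [13]. Those results use finite games of growing size. We share with [11], [12] the idea that each stage of learning must outweigh the evidence accumulated in earlier stages. We obtain a subpolynomial rate, with a matching upper bound, in one fixed game with scalar actions and contractive best responses. The cost of never forgetting is studied for zero-sum games in [14]. Purpose-built policies that work in epochs achieve polynomial rates in competition under a stability condition [15].

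We use the following notation.

| Symbol | Meaning |
|---|---|
| $i$, $j$ | a firm and its competitor |
| $\rho$, $\lambda$ | $\sqrt{\alpha_1\alpha_2}$ and $\log(1/\rho)$ |
| $s(t)$ | $\sqrt{2\lambda\log t}$ for real $t\ge1$, so that $R(t)=\exp(-s(t))$ |
| $v_i$, $v$ | $\sqrt{\alpha_j}$ and $\min_i v_i$; note that $\alpha_jv_j=\rho v_i$ |
| $\Vert y\Vert$ | $\max_i\lvert y_i\rvert/v_i$ |
| $\gamma$-quantile of a cdf $F$ | $\min\{\xi:F(\xi)\ge\gamma\}$ |

## II. MODELS

The models are those of [5].

### A. The Single-Period Model

Let $d=(d_1,d_2)\in\mathbb R_+^2$ be the first-choice demands. A fraction $\alpha_j\in(0,1)$ of the demand that firm $j$ cannot meet moves to firm $i$, whose total demand is therefore
$$D_i(y_j):=d_i+\alpha_j(d_j-y_j)^+.$$
Up to a positive factor, firm $i$'s expected profit at inventory levels $y\in\mathbb R_+^2$ is
$$G_i(y_i,y_j):=\gamma_iy_i-E\big[(y_i-D_i(y_j))^+\big],$$
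where $\gamma_i\in(0,1)$ is its critical fractile. The parameters $\alpha_i$ and $\gamma_i$ are arbitrary but fixed, and all constants may depend on them.

### B. The Infinite-Horizon Model

The vectors $(d_{1,t},d_{2,t})$, $t\ge1$, are iid copies of $d$. In period $t$, firm $i$ stocks $y_{i,t}$ and observes
$$D_{i,t}:=d_{i,t}+\alpha_j(d_{j,t}-y_{j,t})^+.$$
It then selects a target $z_{i,t+1}\ge0$. Since unsold goods are carried over,
$$y_{i,t+1}=\max\{z_{i,t+1},\,(y_{i,t}-D_{i,t})^+\}.\tag{1}$$
The initial decisions $y_{i,1}=z_{i,1}\ge0$ are given. We write $y_t$ and $z_t$ for the pairs of decisions and targets in period $t$.

Let $q_{i,t}$ be the $\lceil\gamma_it\rceil$-th smallest of $D_{i,1},\dots,D_{i,t}$. The *sample-quantile rule* of [5] is $z_{i,t+1}=q_{i,t}$.

## III. EQUILIBRIUM AND DEMAND DISTRIBUTIONS

Let $BR_i(y_j)$ be the $\gamma_i$-quantile of $D_i(y_j)$. It maximizes $G_i(\cdot,y_j)$. For every realization of $d$,
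$$|D_i(y_j)-D_i(y_j')|\le\rho v_i\|y-y'\|.\tag{2}$$
Hence $BR$ is a $\rho$-contraction, and its fixed point $y^*$ is an equilibrium. Under the assumptions of [5], ordering up to $y^*$ is also an equilibrium of the discounted infinite-horizon game when the initial stocks do not exceed $y^*$ [4], [5, Proposition 2]. In that game $\gamma_i=(r_i-c_i)/(r_i+h_i-\delta_ic_i)$, in terms of the price, order cost, holding cost and discount factor.

Call a distribution on $\mathbb R$ with $\gamma$-quantile $q$ *$(\gamma,m)$-separated* if every interval $I\subset[q-m,q+m]$ has probability at least $m|I|$. This is the local minimal separation condition of [7].

*Assumption 1:* For a given $m\in(0,1)$ and both $i$,

1) $D_i(y_j^*)$ is $(\gamma_i,m)$-separated;
2) $E[d_i^2]\le1/m$ and $P[d_i\ge m]\ge m$.

Part 1 makes the best response to $y_j^*$ unique, so by (2), $y^*$ is the only equilibrium. Part 2 ensures that excess stock is sold off.

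Let $\mathcal D_m$ be the set of distributions of $d$ satisfying Assumption 1. Let $\mathcal D_m^\circ\subset\mathcal D_m$ consist of those with a continuous pdf that is positive on $(0,\infty)^2$, as required in [5]. Finally, put
$$w:=\frac{1-\max_i\alpha_i}{25},\qquad p:=\frac{\min_i\min\{\gamma_i,1-\gamma_i\}}{50},\qquad m_0:=\min\{w,p\}.$$

## IV. LIMITS OF LEARNING WITH TOTAL DEMAND OBSERVATIONS

### A. The Sample-Quantile Rule

The first result attaches a uniform rate to the theorem of [5]. It is proved in Appendix B.

*Theorem 1:* For each $m\in(0,1)$ there is a constant $C$ with the following property. If the demand distribution is in $\mathcal D_m$, the initial decisions are at most $1/m$, and both firms use the sample-quantile rule, then
$$E\Big[\sup_{t\ge1}\frac{\|y_t-y^*\|}{R(t)}\Big]\le C.$$

The second result, proved in Appendix D, shows that this rate cannot be improved. The distributions $\Pi_\beta\in\mathcal D_{m_0}$ are defined in Section IV-C.

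*Theorem 2:* Let both firms use the sample-quantile rule, with any fixed initial decisions.

1) Under $\Pi_0$, with probability one,
$$0<\liminf_t\frac{\|y_t-y^*\|}{R(t)}\le\limsup_t\frac{\|y_t-y^*\|}{R(t)}<\infty.$$
2) For every $\eta>0$ there are $c>0$ and $t_0$ such that, for every $T$, some distribution in $\mathcal D_{m_0}^\circ$ satisfies
$$P\big[\|y_t-y^*\|\ge cR(t)\text{ for all }t_0\le t\le T\big]\ge1-\eta.$$

The distribution $\Pi_0$ has two atoms. The distributions in part 2 meet the density assumption of [5], but depend on $T$.

For $m\le m_0$, the two theorems show that the supremum of $E\|y_t-y^*\|$ over either $\mathcal D_m$ or $\mathcal D_m^\circ$ is $\Theta(R(t))$. The number of periods needed to guarantee expected error $\varepsilon$ is therefore
$$\exp\Big(\frac{\log^2(1/\varepsilon)}{\log(1/(\alpha_1\alpha_2))}+O(\log(1/\varepsilon))\Big),$$
compared with $O(\varepsilon^{-2})$ without competition.

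### B. Other Learning Rules

*Definition 1:* A rule for firm $i$ is *order-blind* if $z_{i,t+1}=\phi_t(D_{i,1},\dots,D_{i,t})$ for measurable symmetric functions $\phi_t:\mathbb R_+^t\to\mathbb R_+$. Each $\phi_t$ may also use a fresh independent random seed.

Such a rule is *reliable* if for every $m>0$ there are $C,a\ge1$ such that
$$P\big[|\phi_t(X_1,\dots,X_t)-q|>\varepsilon\big]\le C\exp(-t\varepsilon^a/C),\qquad t\ge1,\ \varepsilon\in(0,1),\tag{3}$$
whenever the $X_k$ are iid with a $(\gamma_i,m)$-separated pdf on $[0,3]$ whose $\gamma_i$-quantile is $q$.

Reliability concerns only a firm without a competitor. It asks for sample complexity $O(\varepsilon^{-a}\log(2/\eta))$ at confidence $1-\eta$, for some finite $a$. By Hoeffding's inequality, the sample-quantile rule is reliable with $a=2$. A rule need not be continuous or monotone, and it may be designed with knowledge of $\alpha_1$ and $\alpha_2$. The next result is proved in Appendix E.

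*Theorem 3:* Let $A>1$ and $\beta:=(1-A^{-2})/4$. Let the firms use any reliable order-blind rules, with any fixed initial decisions.

1) Under $\Pi_\beta$, with positive probability, $\liminf_t\|y_t-y^*\|/R(t)^A>0$.
2) There are $c>0$ and $t_0$, which may depend on $A$, the rules and the initial decisions, such that for every $T$ some distribution in $\mathcal D_{m_0}^\circ$ satisfies
$$P\big[\|y_t-y^*\|\ge cR(t)^A\text{ for all }t_0\le t\le T\big]\ge c.$$

Thus the rule of [5] has the best worst-case rate among reliable order-blind rules, up to a factor $R(t)^{o(1)}$. The slow convergence is also costly in terms of profit.

*Corollary 1:* On the events described in part 1 of Theorems 2 and 3,
$$\sum_{t\le T}\sum_i\Big(\max_{\xi\ge0}G_i(\xi,y_{j,t})-G_i(y_{i,t},y_{j,t})\Big)\ge T^{1-o(1)}.$$

The familiar device of working in epochs shows that total demand observations do contain enough information for fast learning. Fix $\Lambda\in(1,1/\rho)$, and let epoch $k\ge1$ last $\lceil\Lambda^k\rceil$ periods. In epoch 1, each firm's target is its initial decision. In epoch $k+1$, it is the sample $\gamma_i$-quantile of the total demands observed in epoch $k$ alone.

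*Proposition 1:* If both firms use this rule with the same $\Lambda$, the demand distribution is in $\mathcal D_m$, and the initial decisions are at most $1/m$, then $E\|y_t-y^*\|\le C(m,\Lambda)\,t^{-1/2}$.

Corollary 1 and Proposition 1 are proved in Appendix F.

### C. The Example

Fix $\beta\in[0,1)$ and take the following independent variables:

- $U$ uniform on $[1-10w,1+10w]$, and $\zeta_1,\zeta_2$ uniform on $[0,w]$;
- $S\in[0,1]$ with $P[S\le u]=u^\beta$ for $0<u\le1$, so that $S=0$ when $\beta=0$;
- $B_1,B_2\in\{0,1\}$ with $P[B_1=0]=\frac{\gamma_1-30p}{1-42p}$ and $P[B_2=0]=\frac{\gamma_2-31p}{1-42p}$.

The distribution $\Pi_\beta$ draws one of five types, independently of these variables.

| Type | Probability | $d_1$ | $d_2$ |
|---|---|---|---|
| spread 1 | $20p$ | $U$ | $\zeta_2$ |
| spread 2 | $20p$ | $\zeta_1$ | $U$ |
| peak 1 | $p$ | $1-10\alpha_2w+S\zeta_1$ | $1+10w+S\zeta_2$ |
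| peak 2 | $p$ | $1+11w-S\zeta_1$ | $1-11\alpha_1w-S\zeta_2$ |
| filler | $1-42p$ | $\zeta_1+(1+10w)B_1$ | $\zeta_2+(1+10w)B_2$ |

Appendix C shows that $y^*=(1,1)$. Firm 1 will approach it from below and firm 2 from above.

Informally, the rate arises as follows. When $\beta=0$, a peak-$i$ period records the rival's current error, scaled by $\alpha_j$, in firm $i$'s sample. If firm $i$ is at distance $u$ from equilibrium, the other periods give it net evidence of order only $ut$ for moving closer. Against this, every peak recorded while the rival's distance exceeded $u/\rho$ counts in full. The time $t(u)$ to reach distance $u$ therefore satisfies $u\,t(u)\approx t(u/\rho)$, which gives $\log t(u)\approx\log^2(1/u)/(2\lambda)$.

## V. CONCLUSIONS

Over the separated demand distributions of Assumption 1, with $m$ small, the convergence theorem of [5] can be strengthened to the uniform rate $R(t)$ and no further. Essentially the same worst-case limit applies to all reliable order-blind rules, while firms that discard old data can attain $t^{-1/2}$.

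Our lower bounds use sharply peaked demand, and they do not exclude a polynomial asymptotic rate for an individual distribution with a continuous positive pdf. We do not know whether Theorem 3 holds with $A=1$, or with (3) weakened to a bound on the mean error.

## APPENDIX A: ELEMENTARY BOUNDS

We use the following facts.

1) *Counting.* If more than $\gamma_it$ of $D_{i,1},\dots,D_{i,t}$ are at most $\xi$, then $q_{i,t}\le\xi$. If more than $(1-\gamma_i)t$ are at least $\xi$, then $q_{i,t}\ge\xi$.

2) *Carried inventory.* Since $D_{i,t}\ge d_{i,t}$, induction on (1) gives
$$z_{i,k}\le y_{i,k}\le\max_{l\le k}\Big(z_{i,l}-\sum_{l\le n<k}d_{i,n}\Big).\tag{4}$$

3) *The function $R$.* It is decreasing, $R(t)=t^{-o(1)}$, and $R(ct)/R(t)\to1$ for every $c>0$. If $s(t)\ge\lambda$, then
$$k\ge tR(t)/\sqrt\rho\quad\Rightarrow\quad\rho R(k)\le R(t),\tag{5}$$
because the hypothesis gives $s(k)^2\ge(s(t)-\lambda)^2$. For $A\ge1$,
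$$1\le k\le tR(t)^{1/A}/3\quad\Rightarrow\quad\rho R(k)^A\ge R(t)^A\big(1+\lambda/s(t)\big),\tag{6}$$
because $s(t)-s(k)\ge\lambda\log(t/k)/s(t)\ge\lambda/A+\lambda/s(t)$.

4) *The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality* [16]. For $t$ iid real variables, with probability at least $1-2\exp(-2t^{1/3})$, the number falling in each half-line is within $t^{2/3}$ of its mean, simultaneously for all half-lines.

## APPENDIX B: PROOF OF THEOREM 1

Constants here depend only on $m$ and the fixed parameters. Let $D^*_{i,t}$ be firm $i$'s total demand in period $t$ had its rival stocked $y_j^*$. These variables are iid over $t$.

At least $(1-\gamma_i)t$ observations are at least $q_{i,t}$, and $D_{i,k}\le d_{1,k}+d_{2,k}$. Hence all targets and decisions are at most
$$Y:=\frac1m+\max_i\frac1{1-\gamma_i}\cdot\sup_t\frac1t\sum_{k\le t}(d_{1,k}+d_{2,k}).$$
By Markov's inequality and the strong law, $y_i^*\le Y$ almost surely as well. Doob's inequality for the reverse martingale of sample means gives $E[Y^2]\le C$.

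Let $N$ be the least integer $N\ge\max\{2,4Y/m^2\}$ such that, for all $k\ge N$ and both $i$,

- the DKW bound holds for $D^*_{i,1},\dots,D^*_{i,k}$, and
- $\sum_{k/2\le n<k}d_{i,n}\ge m^2k/4$.

The DKW and Hoeffding inequalities give $E[N]\le C$. For $k\ge N$, the terms with $l<k/2$ in (4) are nonpositive, so
$$z_{i,k}\le y_{i,k}\le\max_{k/2\le l\le k}z_{i,l}.\tag{7}$$

Put $\ell=\ell(t):=\lceil2(t+1)R(t+1)/\sqrt\rho\,\rceil$. Choose a constant $n_0\ge4$ such that, for $t\ge n_0$, we have $s(t)\ge\lambda$, $\sqrt t\le\ell\le t/2$, and
$$\rho R(t/4)\le\frac{1+\rho}2R(t+1),\qquad\ell+4t^{2/3}\le\frac{3tR(t+1)}{\sqrt\rho}<\frac{m^2t}2.\tag{8}$$
Define
$$N':=\max\{n_0,N^2\},\qquad K:=\max\Big\{\frac{13}{m(1-\rho)v\sqrt\rho},\ \frac Y{vR(N')}\Big\}.$$

We show by induction that $\|z_t-y^*\|\le KR(t)$ for all $t$. This holds for $t\le N'$ by the choice of $K$. Suppose it holds through some $t\ge N'$. Then $\ell\ge N$, so (2) and (7) give
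$$|D_{i,k}-D^*_{i,k}|\le\rho v_iKR(k/2),\qquad\ell<k\le t.$$
By (5), the right side is at most $v_iKR(t+1)$. When $k>t/2$, (8) shows that it is at most $v_iKR(t+1)-u$, where
$$u:=\min\{m,\ (1-\rho)vKR(t+1)/2\}.$$
Consequently $D_{i,k}\le y_i^*+v_iKR(t+1)$ in each of the following cases:

- $\ell<k\le t/2$ and $D^*_{i,k}\le y_i^*$;
- $t/2<k\le t$ and $D^*_{i,k}\le y_i^*+u$.

By separation and the DKW bound, the number of such $k$ is at least
$$\gamma_i(t-\ell)+mut/2-4t^{2/3}.$$
This exceeds $\gamma_it$ by (8) and the choice of $K$. Hence $q_{i,t}\le y_i^*+v_iKR(t+1)$.

Separation also gives $P[D_i(y_j^*)\ge y_i^*-u']\ge1-\gamma_i+mu'$ for $0\le u'\le m$. The same count, with $1-\gamma_i$ in place of $\gamma_i$, yields $q_{i,t}\ge y_i^*-v_iKR(t+1)$. The induction is complete.

For $t\ge N$, (7) now gives $\|y_t-y^*\|\le KR(t/2)\le CKR(t)$. For $t<N$ we have $\|y_t-y^*\|\le Y/v\le KR(t)$. Finally, $1/R(n)\le Cn^{1/4}$, so $E[K]\le C+C\,E[Y\sqrt N]$, which is bounded by the Cauchy–Schwarz inequality. □

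## APPENDIX C: PROPERTIES OF THE EXAMPLE

Define the signed displacements and the corresponding fractiles by
$$e_1(\xi):=1-\xi,\qquad e_2(\xi):=\xi-1,\qquad\bar\gamma_1:=\gamma_1,\qquad\bar\gamma_2:=1-\gamma_2.$$
The counting fact and (1) give, respectively,
$$\#\{k\le t:e_i(D_{i,k})\ge u\}>\bar\gamma_it\quad\Rightarrow\quad e_i(q_{i,t})\ge u,\tag{9}$$
$$e_i(y_{i,t+1})\ge\min\{e_i(z_{i,t+1}),e_i(y_{i,t})\}.\tag{10}$$

*Claim 1:* Under $\Pi_\beta$, the following hold for $D_i=D_i(y_j)$ and every $y_j\ge0$.

1) For $|u|\le9w$, $P[\text{not peak }i,\ e_i(d_i)\ge u]=\bar\gamma_i-pu/w$. If $y_j\ge w$ and the type is not peak $i$, then $e_i(D_i)\ge u$ if and only if $e_i(d_i)\ge u$.
2) In a peak-$i$ period, $e_i(D_i)\ge\alpha_j\min\{e_j(y_j),w\}-2wS$. If $y_j=1$, then also $e_i(D_i)\le0$.
3) $D_i$ has density at least $p/w$ on $[1-9w,1+9w]$, and
$$\big|P[e_i(D_i)\ge u]-(\bar\gamma_i-pu/w)\big|\le2p\qquad\text{for }|u|\le8w.$$

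*Proof:* In a period that is neither spread $i$ nor peak $i$, either $d_i\le w$ or $d_i\ge1+10w$. In the first case $D_i\le w+\alpha_j(1+11w)\le1-13w$. In the second case $D_i\ge1+10w$. From the table, the periods of this kind with $e_i(d_i)>0$ have total probability $\bar\gamma_i-10p$.

In a spread-$i$ period, $d_i=U$, and $D_i$ is $U$ plus an independent shift in $[0,w]$. The shift vanishes if $y_j\ge w$. These periods contribute $(10w-u)p/w$ to the probability in part 1, which proves that part. They also supply the density bound in part 3. The shift and the peak-$i$ periods each change the probability in part 3 by at most $p$.

For part 2, the total demands in peak-1 and peak-2 periods are, respectively,
$$D_1=1-10\alpha_2w+S\zeta_1+\alpha_2\big(10w+S\zeta_2-e_2(y_2)\big)^+,$$
$$D_2=1-11\alpha_1w-S\zeta_2+\alpha_1\big(11w-S\zeta_1+e_1(y_1)\big)^+.$$
Both assertions follow from $0\le\zeta_1,\zeta_2\le w$. □

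By part 3, all best responses lie in $[1-3w,1+3w]$. At $y_j=1$, parts 1 and 2 show that $P[e_i(D_i)\ge u]$ is below $\bar\gamma_i$ for $u>0$ and above it for $u<0$. Thus $y^*=(1,1)$. Since $d_i\le1+11w$ and $P[d_i\ge1-10w]\ge20p$, we have $\Pi_\beta\in\mathcal D_{m_0}$. All total demands lie in $[0,3]$.

Let $\Pi_\beta^\nu$ be the distribution of $d+\nu(\Xi_1,\Xi_2)$, where $d\sim\Pi_\beta$ and the $\Xi_i$ are independent of $d$ and of each other, with pdf $\xi\exp(-\xi)$ on $\mathbb R_+$.

*Claim 2:* As $\nu\downarrow0$, the equilibrium of $\Pi_\beta^\nu$ tends to $(1,1)$. For all small $\nu>0$, $\Pi_\beta^\nu\in\mathcal D_{m_0}^\circ$.

*Proof:* The noise has a bounded, uniformly continuous pdf, and $\Pi_\beta$ charges every neighborhood of the origin. So the pdf of $\Pi_\beta^\nu$ is continuous and positive on $(0,\infty)^2$.

The noise changes each total demand by at most $\nu(\Xi_1+\Xi_2)$. By the density bound in Claim 1, the best responses therefore converge uniformly as $\nu\downarrow0$. Their fixed points converge by the contraction property.

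For small $\nu$, the total demand in a spread-$i$ period is $U$ plus an independent shift that lies in $[0,2w]$ with probability at least $1/2$. This gives density at least $p/(2w)\ge m_0$ on $[1-8w,1+8w]$, and hence separation. Part 2 of Assumption 1 clearly persists. □

The next claim is the inductive step of both lower bounds. Let $S_k$ be the value of $S$ in period $k$, and put
$$M_{i,t}(u):=\#\{k\le t:\text{period $k$ is not peak }i,\ e_i(d_{i,k})\ge u\},$$
$$L_{i,t}(\sigma):=\#\{k\le t:\text{period $k$ is peak }i,\ S_k\le\sigma\}.$$
Let $\mathcal E_n$ be the event that, for all $t\ge n$, both $i$, $u\in[0,9w]$ and $\sigma\in[0,1]$,
$$M_{i,t}(u)\ge(\bar\gamma_i-pu/w)t-t^{2/3},\qquad\big|L_{i,t}(\sigma)-pt\,P[S\le\sigma]\big|\le t^{2/3}.$$
By the DKW inequality, $P[\mathcal E_n]\uparrow1$.

*Claim 3:* Let $b(k):=\kappa R(k)^A$ with $0<\kappa\le w$ and $A\ge1$. Let $\ell:=\lfloor tR(t)^{1/A}/3\rfloor\ge n$. Suppose that $\mathcal E_n$ holds and that, for both firms,
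$$y_{i,k}\ge w\quad\text{and}\quad e_i(y_{i,k})\ge v_ib(k),\qquad n\le k\le t.\tag{11}$$
If $u\ge0$ and $\sigma\in[0,1]$ satisfy $u+2w\sigma\le v_ib(t)(1+\lambda/s(t))$, then
$$\#\{k\le t:e_i(D_{i,k})\ge u\}-\bar\gamma_it\ \ge\ p\ell\,P[S\le\sigma]-put/w-2t^{2/3}-2n.\tag{12}$$

*Proof:* By (6), $u+2w\sigma\le\rho v_ib(k)$ for $n\le k\le\ell$. In particular, $u\le w$. By part 2 of Claim 1, every peak-$i$ period $k\in[n,\ell]$ with $S_k\le\sigma$ has
$$e_i(D_{i,k})\ge\alpha_jv_jb(k)-2w\sigma=\rho v_ib(k)-2w\sigma\ge u.$$
There are at least $L_{i,\ell}(\sigma)-n$ such periods. By part 1 of Claim 1, the periods that are not peak $i$ contribute at least $M_{i,t}(u)-n$ more. Now apply the bounds defining $\mathcal E_n$. □

## APPENDIX D: PROOF OF THEOREM 2

The upper bound in part 1 follows from Theorem 1, with $m\le m_0$ small enough to cover the initial decisions. For the lower bound, we first show that almost surely
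$$e_i(y_{i,t})>0\quad\text{for both $i$ and all large }t.\tag{13}$$

Since $P[d_i<w]<\gamma_i$ and $D_{i,t}\ge d_{i,t}$, the strong law gives $q_{i,t}\ge w$ for all large $t$. So there is an almost surely finite $n_0$ such that $\mathcal E_{n_0}$ holds, and such that $y_{i,k}\ge w$ and (7) hold for all $k\ge n_0$.

Consider the events
$$\mathcal G_n:=\{M_{i,t}(0)\ge\bar\gamma_it+\sqrt n\ \text{ for both $i$ and all }n\le t\le3n\}.$$
The pair $(M_{i,t}(0)-\bar\gamma_it)_{i=1,2}$ is a centered random walk. Its covariance is nonsingular, because the filler periods produce all four combinations of the two indicators being summed. By Donsker's theorem, $\liminf_nP[\mathcal G_n]>0$. Hence infinitely many $\mathcal G_n$ occur with positive probability. That event is invariant under finite permutations of the periods, so it has probability one by the Hewitt–Savage law.

Fix a sample path and a large $n>n_0^2$ for which $\mathcal G_n$ occurs. Almost surely no $d_{i,k}$ equals $1$. For $n\le t\le3n$, at least $\bar\gamma_it+\sqrt n-n_0$ observations therefore have $e_i(D_{i,k})>0$, and (9) gives $e_i(q_{i,t})>0$. By (7), $e_i(y_{i,k})>0$ for $n_1\le k\le3n+1$, where $n_1:=2n+2$.

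Suppose that both displacements are positive on $[n_1,t]$ for some $t\ge3n+1$. Since $S=0$, every peak-$i$ period in $[n_1,t]$ has $e_i(D_{i,k})>0$. The total number of observations with positive displacement is thus at least
$$\bar\gamma_it+p(t-n_1)-3t^{2/3}-n_0.$$
For $n$ large enough, this exceeds $\bar\gamma_it$ for every $t\ge3n+1$. By (9) and (10), both displacements are positive in period $t+1$. This proves (13), with positivity for all $t\ge n_1$.

Next choose $t_1$ so that, for all $t\ge t_1$, the integer $\ell=\lfloor tR(t)/3\rfloor$ satisfies
$$\ell\ge n_1\qquad\text{and}\qquad p\ell>ptR(t)/4+2t^{2/3}+2n_1.$$
Then choose $\kappa\in(0,w/4]$ so small that (11) holds on the finite interval $[n_1,t_1]$ with $b=\kappa R$.

If (11) holds on $[n_1,t]$ for some $t\ge t_1$, apply Claim 3 with $A=1$, $\sigma=0$ and $u=v_ib(t)$. Since $P[S\le0]=1$ and $put/w\le ptR(t)/4$, the right side of (12) is positive. By (9) and (10), condition (11) extends to $t+1$. Hence $\|y_t-y^*\|\ge\kappa R(t)$ for all $t\ge n_1$, which proves part 1.

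For part 2, use part 1 to choose deterministic $c$ and $t_0$ such that, under $\Pi_0$,
$$P\big[\|y_t-(1,1)\|\ge2cR(t)\text{ for all }t\ge t_0\big]\ge1-\eta/2.$$
For fixed $T$, the decisions through period $T$ are continuous functions of the demands. Couple $\Pi_0^\nu$ with $\Pi_0$ through the additive noise. As $\nu\downarrow0$, these decisions converge almost surely, and the equilibria converge by Claim 2. So $\Pi_0^\nu$ has the required property for small $\nu$. □

## APPENDIX E: PROOF OF THEOREM 3

The guarantee (3) concerns iid data, whereas total demands in competition are generated adaptively. The following claim bridges this gap. Its proof combines the method of types [17], in the spirit of de Finetti reductions [18], with the stack representation of adaptive sampling used for bandits [19].

Divide $[0,3]$ into $J:=\lceil\sqrt t\,\rceil$ cells of length $\Delta:=3/J$. The *histogram* of a sample of size $t$ is the pdf that is constant on each cell and gives it its empirical frequency. The sample quantile and the histogram's quantile lie in the same closed cell, so they differ by at most $\Delta$.

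*Claim 4:* Let $\phi$ be a reliable order-blind rule for firm $i$, and let $a$ be its exponent in (3) for $m=m_0$. Let $\theta\in(0,1)$, and let the numbers $\sigma_k>0$ satisfy $\sum_{k\le t}\sigma_k^{-\theta}\le M_0t$. Suppose that, given $X_1,\dots,X_{k-1}$, the distribution of $X_k$ is a mixture of uniform distributions on subintervals of $[0,3]$ of length at least $\sigma_k$. Let $H$ and $\hat q$ be the histogram and the sample $\gamma_i$-quantile of $X_1,\dots,X_t$. Then
$$P\big[H\text{ is }(\gamma_i,m_0)\text{-separated and }|\phi_t(X_1,\dots,X_t)-\hat q|>t^{-\theta/(4a)}\big]\le t^{-2}$$
for all $t$ above a threshold depending only on $\phi$, $\theta$ and $M_0$.

*Proof:* A uniform pdf on an interval of length at least $\sigma_k$ is at most $1+2\Delta/\sigma_k$ times the uniform pdf on the union of the cells that meet the interval. So each conditional pdf of $X_k$ is at most $1+2\Delta/\sigma_k$ times a pdf that is constant on cells. Let $\bar P$ be the distribution of the process with these latter conditional pdfs. Since $\log(1+x)\le x^\theta/\theta$,
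$$P\le\prod_{k\le t}(1+2\Delta/\sigma_k)\cdot\bar P\le\exp(C't^{1-\theta/2})\,\bar P,\tag{14}$$
where $C'$ depends only on $\theta$ and $M_0$.

Under $\bar P$, a cell is chosen adaptively and the position within it is uniform. We may realize $\bar P$ by giving each cell an independent stack of iid uniform points and taking the next unused point whenever that cell is chosen. If the final cell counts are $\mathbf n=(n_1,\dots,n_J)$, the unordered sample consists of the first $n_c$ points of stack $c$, for each $c$. Denote this collection by $X(\mathbf n)$.

Fix a deterministic $\mathbf n$ with sum $t$ whose histogram $H_{\mathbf n}$ is $(\gamma_i,m_0)$-separated, and let $q_{\mathbf n}$ be its $\gamma_i$-quantile. An iid sample of size $t$ from $H_{\mathbf n}$ has counts $\mathbf n$ with probability at least $(t+1)^{-J}$ [17, Section 11.1]. Given those counts, the unordered sample is distributed as $X(\mathbf n)$. By symmetry of $\phi_t$ and (3),
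$$\bar P\big[|\phi_t(X(\mathbf n))-q_{\mathbf n}|>\varepsilon\big]\le(t+1)^JC\exp(-t\varepsilon^a/C).$$

Take $\varepsilon=t^{-\theta/(4a)}/2$, which exceeds $\Delta$ for large $t$. There are at most $(t+1)^J$ count vectors. A union bound over them, together with (14), bounds the probability in the claim by
$$C\exp\big(C't^{1-\theta/2}+2J\log(t+1)-2^{-a}t^{1-\theta/4}/C\big).$$
This is at most $t^{-2}$ for large $t$. □

We now prove the theorem. The plan is to start the firms away from equilibrium by changing the distribution of finitely many periods, and then to apply Claim 3.

For $\tau\in\{1,2,\dots,\infty\}$, define *experiment $\tau$* as follows. Demands follow $\Pi_\beta$, except that in periods $k\le\tau$ we raise $P[B_1=0]$ and $P[B_2=1]$ by $4p/(1-42p)$ each. The new probabilities lie in $(0,1)$. We realize all the experiments on one probability space, using common modified variables $B_1'\le B_1$ and $B_2'\ge B_2$.

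The modification can only increase $M_{i,t}$, and it leaves $L_{i,t}$ unchanged. So Claim 3 remains valid in every experiment. In a modified period, $P[e_i(D_i)\ge u]$ increases by exactly $4p$ for $|u|\le8w$.

*Step 1: the rules follow the sample quantiles.* We show that there is $\chi>0$ such that the event
$$\mathcal F_n:=\big\{|q_{i,t}-1|\le7w\text{ and }|z_{i,t+1}-q_{i,t}|\le t^{-\chi}\text{ for both $i$ and all }t\ge n-1\big\}$$
has probability tending to one as $n\to\infty$, uniformly in $\tau$.

By part 3 of Claim 1, given the past, the event $e_i(D_{i,k})\ge7w$ has probability at most $\bar\gamma_i-p$. The event $e_i(D_{i,k})\ge-7w$ has probability at least $\bar\gamma_i+p$. By the Azuma–Hoeffding inequality, $|q_{i,t}-1|\le7w$ except with probability exponentially small in $t$.

Each cell inside $[1-9w,1+9w]$ has conditional probability at least $p\Delta/w$ in every period. By a Chernoff bound, all these cells receive at least $p\Delta t/(2w)$ observations, except with probability $J\exp(-\Omega(\sqrt t))$. For large $t$, these two events imply that firm $i$'s histogram is $(\gamma_i,m_0)$-separated.

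Now condition on the whole sequence $(S_k)$. Given also the past, the type of period $k$, its Bernoulli variables and $d_{j,k}$, the demand $d_{i,k}$ is uniform on an interval of length at least $wS_k$. The same is true of its translate $D_{i,k}$. Thus the mixture hypothesis of Claim 4 holds with $\sigma_k=wS_k$.

Take $\theta=\beta/2$. Since $E[S^{-\theta}]=2$, the variable $\sup_t t^{-1}\sum_{k\le t}\sigma_k^{-\theta}$ is almost surely finite, and it does not depend on $\tau$. It is therefore at most some constant $M_0$ outside an event of arbitrarily small probability. Applying Claim 4 and summing the failure probabilities over $t$ proves the assertion, with $\chi$ the smaller of the two firms' values of $\theta/(4a)$.

*Step 2: the start.* In experiment $\infty$, the event $e_i(D_{i,k})\ge w$ has conditional probability at least $\bar\gamma_i+p$ in every period. So almost surely $e_i(q_{i,t})\ge w$ for all large $t$, and by Step 1, $e_i(z_{i,t})\ge w/2$ for all large $t$. Since $\sum_td_{i,t}=\infty$, (4) then gives $e_i(y_{i,t})\ge w/2$ for all large $t$.

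Fix $n$ so large that $(n-1)^{-\chi}\le w$ and each of the following has probability at least $0.9$:

- $\mathcal E_n$;
- $\mathcal F_n$, in any given experiment;
- $e_i(y_{i,t})\ge w/2$ for both $i$ and all $t\ge n$, in experiment $\infty$.

On $\mathcal F_n$ we have $y_{i,t}\ge1-8w\ge w$ for all $t\ge n$.

*Step 3: the induction.* Put
$$b(t):=\tfrac w2R(t)^A,\qquad u:=v_ib(t)+t^{-\chi},\qquad\sigma:=R(t)^{2A}.$$
For large $t$ we have $\ell\ge n$ in Claim 3. We also have $u+2w\sigma\le v_ib(t)(1+\lambda/s(t))$, since both $t^{-\chi}$ and $R(t)^{2A}$ are $o(R(t)^A/s(t))$. The right side of (12) equals
$$\big(p/3+o(1)\big)\,tR(t)^{1/A+2A\beta}-O\big(tR(t)^A\big),$$
which is positive for large $t$ because $1/A+2A\beta<A$. Fix a finite $\tau\ge n$ such that all these statements hold for $t\ge\tau$.

Experiments $\tau$ and $\infty$ agree through period $\tau$. Hence, in experiment $\tau$, with probability at least $0.7$, both $\mathcal E_n$ and $\mathcal F_n$ occur and (11) holds on $[n,\tau]$.

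On this event, suppose that (11) holds on $[n,t]$ for some $t\ge\tau$. Claim 3 and (9) give $e_i(q_{i,t})\ge u$, so $e_i(z_{i,t+1})\ge v_ib(t)$. By (10), condition (11) extends to $t+1$. Therefore, with probability at least $0.7$ in experiment $\tau$,
$$\|y_t-(1,1)\|\ge\tfrac w2R(t)^A\quad\text{for all }t\ge n.\tag{15}$$

Experiment $\tau$ changes the distributions of only finitely many nondegenerate Bernoulli variables. Its law is therefore absolutely continuous with respect to that of the original process. So (15) has some probability $\pi>0$ under $\Pi_\beta$, which proves part 1.

For part 2, note that $\Pi_\beta$ has a pdf because $\beta>0$. Hence $\Pi_\beta^\nu\to\Pi_\beta$ in total variation as $\nu\downarrow0$. Given $T$, use Claim 2 to choose $\nu$ such that $\Pi_\beta^\nu\in\mathcal D_{m_0}^\circ$, the total variation distance is at most $\pi/(2T)$, and the equilibrium is within $\frac w4R(T)^A$ of $(1,1)$. The assertion then holds with $t_0=n$ and $c=\min\{\pi/2,w/4\}$. □

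## APPENDIX F: PROOFS OF COROLLARY 1 AND PROPOSITION 1

*Proof of Corollary 1:* The right derivative of $G_i(\cdot,y_j)$ at $\xi$ is $\gamma_i-P[D_i(y_j)\le\xi]$. By part 3 of Claim 1, firm $i$ therefore forgoes at least
$$\frac p{2w}\min\{|y_i-BR_i(y_j)|,\,w\}^2.$$
By contraction, $\|y-BR(y)\|\ge(1-\rho)\|y-y^*\|$. On the events in question, the loss in every late period $t$ is thus at least a positive multiple of $R(t)^{2A}$, with $A=1$ in the case of Theorem 2. Summing gives a positive multiple of $TR(T)^{2A}=T^{1-o(1)}$. □

*Proof of Proposition 1:* Let $Z_k$ be the distance from $y^*$ of the targets in epoch $k$. Let $V_k$ be the largest distance from $y^*$ of a decision in that epoch. Let $\xi_k$ be the distance from $y^*$ of the sample quantiles of the variables $D^*_{i,t}$ in that epoch. By (2) and (4), for $k\ge2$,
$$Z_{k+1}\le\rho V_k+\xi_k,\qquad V_k\le\max\{Z_k,Z_{k-1}\}+\xi_k',$$
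where
$$\xi_k':=\frac1v\max_i\Big(Y_k-\sum_{t\in\text{epoch }k-1}d_{i,t}\Big)^+$$
and $Y_k$ is the largest target through epoch $k$.

Each sample quantile is at most a constant times an epoch average of $d_{1,t}+d_{2,t}$, so it has a bounded second moment. In particular, $E[Y_k^2]\le Ck$.

Separation and Hoeffding's inequality give $P[\xi_k>u]\le4\exp(-2\Lambda^km^2v^2u^2)$ for $u\le m$. Together with the second-moment bound, this yields $E[\xi_k]\le C\Lambda^{-k/2}$. The demand sums in $\xi_k'$ are at least $m^2\Lambda^{k-1}/2$, except with probability exponentially small in $\Lambda^k$. Hence $E[\xi_k']\le Ck\Lambda^{-k}\le C\Lambda^{-k/2}$.

With $W_k:=\max\{Z_k,\sqrt\rho\,Z_{k-1}\}$, the two recursions imply
$$W_{k+1}\le\sqrt\rho\,W_k+\xi_k+\xi_k'.$$
Since $\sqrt\rho<\Lambda^{-1/2}$, we obtain $E[W_k]\le C\Lambda^{-k/2}$ and then $E[V_k]\le C\Lambda^{-k/2}$. Every period $t$ in epoch $k$ satisfies $t\le C\Lambda^k$, which gives the result. □
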